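# Limits of Distribution-Sensitive Interval Guarantees with Small, Order-Invariant State

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate query processor computes a confidence interval (CI) for `AVG` from a few registers that it updates while sampling without replacement. We ask how close $k$ registers can come to the best CI computable from the whole sample. We consider deterministic error bounders whose state is order-invariant and consists of $k$ continuous real registers or $k$ counters, besides `COUNT`, `MIN` and `MAX`. Coverage must hold at every sample size. Loss is measured in the limit where the sample size grows in proportion to $\log(1/\delta)$.

We prove three trade-offs. First, for data in $[0,1]$ and a vanishing sampling fraction, certifying that an average of at least $2v$ exceeds a threshold $v\ge 1/R$ takes $\Theta(R^{1/k})$ times the optimal number of samples in the worst case. Bernstein bounds with range trimming lose a factor $\Omega(R)$. Second, at any fixed sampling fraction $\beta\in(0,1)$, the best worst-case ratio to the optimal width is $1+\exp(-\pi\sqrt{k/2}+O(\log k))$. Third, as $\beta\to1$, a constant width ratio takes $\Theta(\log\log\frac1{1-\beta})$ registers, so no fixed state is competitive throughout a scan.

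## 1. Introduction

A system that answers aggregate queries from samples stops when its CIs are good enough, so loose intervals cost latency. It also keeps a separate state for every group of every aggregate, so that state has to be small. Existing techniques favor one of these needs over the other.

**Small State without Optimality.** Macke et al. [1] identify two causes of looseness in conservative error bounders: pessimistic mass allocation and phantom outlier sensitivity. They remove both by combining an empirical Bernstein bound with *range trimming*. The resulting interval depends on the sample only through `COUNT`, `MIN`, `MAX` and two sums. Other constant-memory methods also rely on empirical moments [6, 7, 8].

**Optimality without Small State.** At high confidence, the narrowest possible intervals are described by large-deviation rate functions [2, 3, 4]. The procedures that approach them in these works use the entire empirical distribution.

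**Key Challenges and Contributions.** We determine how much of this gap a state of $k$ registers can close.

*1. Reasoning about arbitrary state.* Registers need not be sums, and a pair of samples with the same state may be too unlikely to matter.

*Our contribution:* We show that every small order-invariant state has collisions that affect almost all samples from some dataset (Section 3).

*2. Coping with outliers that are observed.* Range trimming discounts large values only while they are absent from the sample.

*Our contribution:* For threshold queries with range-to-threshold ratio at most $R$, and an average at least twice the threshold, the best possible slowdown is $\Theta(R^{1/k})$, with absolute constants (Theorem 1). The bounder of [1] has slowdown $\Omega(R)$. Two better-chosen sums reduce this to $1+\sqrt R$, and no two registers improve on that by more than a constant factor.

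*3. Exploiting the finite population.* Once a constant fraction of the table has been read, the optimal interval depends on the sample differently than under independent sampling.

*Our contribution:* We find the optimal excess width at every fixed sampling fraction, including the constant in its exponent (Theorem 2). Near the end of a scan, every fixed state loses an unbounded factor. We determine the number of registers needed there up to a constant factor (Theorem 3).

**Scope.** Our lower bounds assume that the state does not depend on the order of the rows. This holds for the Hoeffding, Bernstein and range-trimmed bounders of [1], but it excludes adaptive betting schemes [9]. We evaluate one interval at a given sample size. Our bounders are valid at all sample sizes, but their efficiency guarantees are asymptotic, and we report no experiments.

**Outline.** Section 2 states the problem, and Section 3 develops collisions. Sections 4–6 prove the three trade-offs. Section 7 discusses related work.

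## 2. Error Bounder State in a DBMS

We rescale the catalog range $[a,b]$ to $[0,1]$. All distributions below are finitely supported on $[0,1]$. The symbol $\lesssim$ hides an absolute constant unless we say otherwise.

| Symbol | Meaning |
|---|---|
| $N,\ m,\ \delta$ | dataset size, sample size, error probability |
| $[g_\ell,g_r]$ | returned interval |
| $\beta,\ \gamma,\ Y$ | sampling fraction, $1-\beta$, $\log(1/\gamma)$ |
| $r$ | limit of $\log(1/\delta)/m$ |
| $Pf,\ Px,\ \mathbf 1_v$ | integral of $f$, mean of $P$, point mass at $v$ |
| $\nu_+,\ \nu_-,\ \lVert\nu\rVert$ | positive part, negative part and $\ell^1$ norm of a signed measure |

### 2.1 State and Its Size

We use the interface of [1]. A bounder computes its next state from the current state and the next sampled value. It learns $N$ and $\delta$ only when asked for an interval. For every dataset, $m$ and $\delta$, the interval must miss the dataset's average with probability less than $\delta$ under uniform sampling without replacement.

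**Definition 1 (Size).** Consider a deterministic bounder whose state depends only on the multiset of sampled values. Let the state consist of `COUNT`, `MIN`, `MAX` and a further component $\sigma$. The bounder has *size $k$* if one of the following holds.

- **Real registers.** For each $m$, $\sigma$ is a continuous map from $[0,1]^m$ to $\mathbb R^k$.
- **Counters.** For each finite set $V$ of rationals, $\sigma$ takes at most $m^{k+o(1)}$ values on samples of size $m$ from $V$.

The map from states to intervals is unrestricted. Our lower bounds cover both kinds of state. Our constructions use only real registers of the form `SUM(f(x))`.

### 2.2 The Narrowest Possible Interval

A *$(P,\beta,r)$-instance* is a sequence of datasets on a fixed finite set whose empirical distributions tend to $P$, together with parameters satisfying
$$m\to\infty,\qquad m/N\to\beta\in[0,1),\qquad \log(1/\delta)/m\to r\in(0,\infty).\tag{1}$$

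Think of $P$ as the distribution of the rows seen and $Q$ as that of the rows not seen. With $\bar P=\beta P+\gamma Q$, the rate function for sampling without replacement [2] is
$$I(P,Q)=\mathrm{KL}(P\|\bar P)+\tfrac{\gamma}{\beta}\,\mathrm{KL}(Q\|\bar P).$$
For $\beta=0$ we set $I(P,Q)=\mathrm{KL}(P\|Q)$. The function $I$ is convex in $Q$ and does not increase when points are merged. Suppressing $\beta$ and $r$, define
$$L(P)=\inf\{Qx: I(P,Q)\le r\},\quad U(P)=\sup\{Qx: I(P,Q)\le r\},\quad W=U-L.$$

Suppose a dataset has $N_v$ copies of each value $v$. A sample has counts $(m_v)$ with probability $\prod_v\binom{N_v}{m_v}/\binom Nm$. Let $P,Q$ be the corresponding seen and unseen distributions, and take $\beta=m/N$. By the usual entropy estimates for binomial coefficients, this probability is
$$\text{at most }(N+1)e^{-mI(P,Q)},\quad\text{and equal to } e^{-mI(P,Q)+O(\log m)}\text{ on a fixed finite set.}\tag{2}$$
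The next two lemmas are standard consequences of (2); compare [2, 3].

**Lemma 1.** *Take parameters as in (1), and samples on a fixed finite set whose empirical distributions tend to $P$. On these samples, every order-invariant bounder has*
$$\limsup g_\ell\le\beta Px+\gamma L(P),\qquad \liminf g_r\ge\beta Px+\gamma U(P).$$

*Proof.* Let $I(P,Q)\le r$. Mix $Q$ with a little of $P$, and then with a little of a uniform distribution. At an arbitrarily small change in $Qx$, we get $I(P,Q)<r$ with $Q$ positive on the whole finite set.

Complete each sample to a dataset by adding $N-m$ values whose distribution tends to $Q$. The rates in (2) tend to $I(P,Q)$. This holds also for $\beta=0$, since the second term of $I$ is then $O(m/N)$. So the dataset eventually produces this very multiset with probability above $\delta$. The returned interval must therefore contain the dataset's average, which tends to $\beta Px+\gamma Qx$. ∎

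Given continuous functions $f_1=x,f_2,\dots,f_k$, the *hull bounder* stores their sums. If $m=N$, it returns the exact average. Otherwise it sets $\beta=m/N$, $D=\lceil\sqrt m\rceil$ and
$$r=\frac{\log(2(N+1)/\delta)+(D+1)\log(m+1)}m .$$
On a sample with distribution $P$, it returns
$$\beta Px+\gamma\Big[\inf_{P'}L(P')-\tfrac1D,\ \ \sup_{P'}U(P')+\tfrac1D\Big],$$
where $P'$ ranges over the distributions with $P'f_j=Pf_j$ for all $j$. On an instance with $\beta>0$, this $r$ has the limit in (1).

**Lemma 2.** *The hull bounder is valid for every dataset, $m$ and $\delta$.*

*Proof.* Round all values down to multiples of $1/D$. There are at most $(m+1)^{D+1}$ rounded samples. By (2), the rounded versions of $P$ and $Q$ have rate at most $r$, except with probability at most $\delta/2$.

In each rounding cell that $P$ charges, redistribute the mass of $Q$ in proportion to $P$. The result $\tilde Q$ has $I(P,\tilde Q)$ equal to the rounded rate, and $|\tilde Qx-Qx|\le1/D$. Hence $L(P)-1/D\le Qx\le U(P)+1/D$. ∎

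### 2.3 Problem Statement

We study two of the stopping conditions in [1].

**Interval Width.** For $\beta\in(0,1)$, the *width ratio* of a bounder is the supremum of $\limsup\mathbb E[g_r-g_\ell]/(\gamma W(P))$ over all instances with fraction $\beta$.

**Threshold Side.** For $Px>v>0$, the *cost* of a bounder is the infimum of $1/r$ such that $\Pr(g_\ell>v)\to1$ on all $(P,0,r)$-instances. It counts samples in units of $\log(1/\delta)$. By Lemma 1, the cost is at least $1/K(P)$, where
$$K(P)=\inf\{\mathrm{KL}(P\|Q):Qx\le v\}.$$
Honda and Takemura [5, Theorems 5, 7, 8] show that $K$ is weakly continuous in $P$ and that, for $Px>v$,
$$K(P)=\max_{0\le\lambda\le1/v}G_P(\lambda),\qquad G_P(\lambda)=P\log(1+\lambda(x-v)).\tag{3}$$
The *slowdown at range $R$* is the supremum of $\text{cost}\cdot K(P)$ over all $v\ge1/R$ and all $P$ with $Px\ge2v$.

**Problem 1.** *Among bounders of size $k$, find the infimum $s_k(R)$ of the slowdown and the infimum $\rho_k(\beta)$ of the width ratio.*

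Both quantities are at least 1 by Lemma 1.

## 3. A Third Pathology: State Collisions

**Definition 2 (Collisions and twins).** A *collision* is the pair $(A,A')$ of empirical distributions of two multisets that have the same state. For any distribution $H$ and $\kappa\in(0,1]$, we call $(1-\kappa)H+\kappa A$ and $(1-\kappa)H+\kappa A'$ *twins*.

**Lemma 3.** *Let $P,P'$ be twins. On every $(P',\beta,r)$-instance, the conclusions of Lemma 1 hold in probability for both $P$ and $P'$.*

*Proof.* Let $S,S'$ be the colliding multisets. The sample's distribution tends to $P'$ in probability, so the sample contains $(\kappa-o(1))m/|S'|$ disjoint copies of $S'$. Replace them by copies of $S$, one at a time. No replacement changes the state, because we may order the sample so that the replaced copy comes first. The new sample's distribution tends to $P$. Apply Lemma 1 to both samples. ∎

**Lemma 4.** *Fix a bounder of size $k$ and a finite set $V\subset[0,1]$ of rationals. Let $Z$ be a space of signed measures on $V$ of total mass zero, defined by rational linear equations, with $\dim Z\ge k+1$. Then some $\nu\in Z$ with $\|\nu\|=2$ is such that $(\nu_+,\nu_-)$ is an $\ell^1$ limit of collisions.*

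*Proof.* Write $+$ for multiset union. If $T+S$ and $T+S'$ have the same state, then so do $T+jS$ and $T+jS'$, by exchanging one copy at a time. Letting $j\to\infty$ shows that the distributions of $S$ and $S'$ form a limit of collisions. We may therefore discard common parts. We adjoin 0 and 1 to every multiset below, which fixes `MIN` and `MAX`.

*Counters.* There are $\Omega(j^{k+1})$ integer vectors in $Z$ with entries in $[-j,j]$. Add each of them to the multiset that has $j$ copies of every point of $V$. The results have a common size $O(j)$, so for large $j$ two of them share a state. Let $\nu$ be their normalized difference.

*Real registers.* We may assume $\dim Z=k+1$. For $\nu\in Z$ with $\|\nu\|=2$, consider the distribution on $V$ with masses $(1+\nu(v))/|V|$. Average its quantile function over each interval $[(i-1)/m,i/m]$. This gives $m$ values that depend continuously on $\nu$. At most $|V|$ of them lie outside $V$, and each $v\in V$ occurs $m(1+\nu(v))/|V|+O(|V|)$ times.

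By the Borsuk–Ulam theorem, some $\nu_m$ and $-\nu_m$ give the same state. After the common part is discarded, the two multisets have counts $(2m/|V|)(\nu_m)_\pm$, up to an error bounded independently of $m$. Any limit point $\nu$ of the $\nu_m$ has the required property. ∎

Given such a $\nu$, we write
$$P_\pm=(1-\kappa)H+\kappa\nu_\pm .$$
For every $H$ and $\kappa$, this pair is a limit of twins. We may replace $\nu$ by $-\nu$.

## 4. Threshold Queries

**Theorem 1.** *For all $k\ge1$ and $R\ge4$,*
$$R^{1/k}\lesssim s_k(R)\le1+R^{1/k}.$$
*The lower bound holds even if the state is designed for the single threshold $v=1/R$.*

*Proof of the upper bound.* We use a grid of constant bets, a known device [9]. Store the sums of $\log(x+t_j)$, where $t_j=R^{-(j-1)/k}$ for $1\le j\le k$. Return $g_r=1$ and
$$g_\ell=\max_j\Big\{\Big(\frac{\delta}{2k}\prod_{i=1}^m(X_i+t_j)\Big)^{1/m}-t_j\Big\}.$$
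If the dataset has average $\mu$, Maclaurin's inequality gives $\mathbb E\prod_i(X_i+t)\le(\mu+t)^m$. Validity follows from Markov's inequality and a union bound. With $\lambda_j=1/(v+t_j)$, the cost is at most $1/\max_jG_P(\lambda_j)$.

The derivative $G_P'(\lambda_1)$ has the sign of $P[(x-v)/(x+1)]$. By concavity in $x$, this is at least $(1-v)Px/2-v(1-Px)$, which is nonnegative because $Px\ge2v$. So the concave function $G_P$ has a maximizer $\lambda^*\in[\lambda_1,1/v]$. Some $j$ satisfies $\lambda_j\le\lambda^*\le(1+R^{1/k})\lambda_j$. Since $G_P(0)=0$, concavity gives $G_P(\lambda_j)\ge K(P)/(1+R^{1/k})$.

*Proof of the lower bound.* Let $v=1/R$ and $M=\lfloor(R/8)^{1/k}\rfloor$. We may assume $M\ge32$, since otherwise $s_k\ge1$ suffices. Put $x_j=M^{j-k}\ge8v$ for $0\le j\le k$. Apply Lemma 4 to all measures of mass zero on $\{0,x_0,\dots,x_k\}$.

Let $w_l=|\nu(x_l)|x_l$. Choose $j$ to maximize $16^{-j}w_j$, and assume $\nu(x_j)>0$. Then $|\nu(x_l)|\le2^{-l}w_j/x_0$ for all $l$. These masses sum to at least 1, so $w_j\ge x_0/2\ge4v$. Take $H=\mathbf 1_0$ and $\kappa=3v/w_j$.

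The distribution $P_+$ has mass $3v/x_j$ at $x_j$, so its mean is at least $3v$. Taking $\lambda=1/(v+x_j)$ in (3) gives
$$K(P_+)\ge(3\log2-1)\,v/x_j\ge v/x_j .$$

The distribution $P_-$ has no mass at $x_j$, and $P_-(x_l)x_l\le3v\cdot16^{l-j}$ for all $l$. Obtain $Q$ from it by multiplying the mass at $x_{j+i}$ by $256^{-i}$ for each $i\ge1$, and moving the surplus to 0. Then $Qx\le v/5+v/5$, so
$$K(P_-)\le\mathrm{KL}(P_-\|Q)\le\frac{3v}{x_j}\sum_{i\ge1}\Big(\frac{16}M\Big)^i i\log256\lesssim\frac{v}{Mx_j}.$$

By Lemma 3, the cost at any distribution is at least $1/K$ evaluated at its twin. Apply this to twins tending to $(P_+,P_-)$. Since $K$ is continuous, the slowdown is $\gtrsim M\gtrsim R^{1/k}$. ∎

The construction spends its registers on the lower endpoint. Another $k$ registers serve the mirror-image query. Moments cannot replace these registers.

**Proposition 1.** *Suppose a bounder's interval depends on the sample only through `COUNT`, `MIN`, `MAX` and the sums of $x,\dots,x^k$. Then its slowdown is $\Omega_k(R)$.*

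*Proof.* Let $R$ be large, let $v=1/R$, and take a rational $y\in[8v,9v]$. Let $\ell_0,\dots,\ell_k$ be the Lagrange basis for the points $i/k$. The rational measure $\nu=\mathbf 1_y-\sum_i\ell_i(y)\mathbf 1_{i/k}$ annihilates polynomials of degree at most $k$. As in Lemma 4, its normalized parts form a limit of collisions.

We have $\ell_i(y)=O_k(v)$ for $i\ge1$. The normalized positive part thus has mass $1-O_k(v)$ at $y$, and (3) with $\lambda=1/(2v)$ gives $K\ge1$. The normalized negative part has mass $O_k(v)$ away from 0. Shrinking that mass by a factor depending only on $k$ brings its mean below $v$, so it has $K=O_k(v)$. Apply Lemma 3 as before. ∎

Range trimming gives its inner bounder the sample with one extreme value removed. So Proposition 1, with $k=2$, covers the range-trimmed Bernstein bounder of [1].

## 5. Interval Width during a Scan

A two-sided interval must allow for unseen rows at both ends of the range. Let $Q=(1-w)P+w\mathbf 1_v$. If $v$ is a new point, then $\mathrm{KL}(P\|\bar P)\le\gamma w/\beta$ and $\mathrm{KL}(Q\|\bar P)\le wY$. Merging points only lowers $I$, so we may take $v=0$ and $v=1$. This gives
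$$W(P)\ge\min\Big\{1,\frac h{1+Y}\Big\},\qquad\text{where } h=\beta r/\gamma .\tag{4}$$
This floor makes a small relative loss possible.

**Theorem 2.** *For every fixed $\beta\in(0,1)$, as $k\to\infty$,*
$$\rho_k(\beta)=1+\exp\big(-\pi\sqrt{k/2}+O(\log k)\big).$$

In this section, constants may depend on $\beta$. In the upper bound they are uniform on compact subsets of $(0,1)$.

### 5.1 A Dual Form of the Optimal Bound

Define
$$\psi(z)=\log\frac{1-\gamma^z}{\beta},\quad \theta=\psi'(1)=\frac{\gamma Y}\beta,\quad \phi=\frac{\psi'}\theta,\quad d(z)=\psi(z)-\psi'(z)(z-1).$$
Since $\psi'(z)=Y/(e^{Yz}-1)$, both $\phi(z)$ and $z\phi(z)$ decrease, and both equal 1 at $z=1$. Also $d\ge0$, by concavity of $\psi$. For $c\in[0,1]$ and $t>0$, put
$$s=c+t,\qquad z=\frac{x+t}s,\qquad F_P(c,t)=c+\frac s\theta\big(P\psi(z)-r\big).$$
The next lemma is a form of the duality in [2], with added control over $t$.

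**Lemma 5.**

1. *$L(P)\ge F_P(c,t)$, with equality if $P\phi(z)=1$ and $Pd(z)=r$.*
2. *Let $\tau>0$ and $\tau'=\tau\min(1,r/\theta)$. Either $L(P)\le\tau'$, or there are $c\in[0,1]$ and $t\ge\tau$ with $P\phi(z)\le1$, $Pd(z)\le r$ and $L(P)\le F_P(c,t)+\tau'$.*

*Proof.* At each point, let $p=\beta P(x)/\bar P(x)$. Gibbs' inequality gives
$$p\log p+(1-p)\log(1-p)\ge p\log(1-\gamma^z)+(1-p)\log\gamma^z .$$
Multiplying by $\bar P(x)/\beta$ and summing gives $I(P,Q)\ge P\psi(z)-\theta(Qx-c)/s$. Hence $L\ge F_P$.

Now suppose $w=1-P\phi(z)\ge0$. Let $Q=\phi(z)P+w\mathbf 1_0$ and $J=Pd(z)+\theta w$. If the added atom is treated as a new point, then $\beta+\gamma\phi=e^{-\psi}$ gives $I(P,Q)=J$. So $I(P,Q)\le J$ in all cases. Substituting $x=c+s(z-1)$ gives
$$Qx=c+\tfrac s\theta\big(P\psi(z)-J\big)+tw .\tag{5}$$
This proves the equality in part 1.

For part 2, each $t$ has a unique $c(t)\in[0,1]$ with $w=0$, and $c(t)$ is continuous. Lower $t$ from $\infty$ to $\tau$ with $c=c(t)$. Then fix $t=\tau$ and lower $c$ to 0. Along this path $w\ge0$, and $J$ is continuous with initial limit 0.

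If $J$ reaches $r$, apply (5) at that point, where $tw\le\tau'$. Otherwise $J<r$ at the end of the path, where $z\ge1$. There
$$L(P)\le Qx=\tau P[\phi(z)(z-1)]\le\tau w\le\tau'.\qquad∎$$

Thus $L$ is within $\tau$ of $\max(0,\sup_{c,\,t\ge\tau}F_P)$. For $t\ge\tau$, the functions $x\mapsto(s/\theta)\psi(z)$ have slope at most $\phi(\tau/(1+\tau))$. Two facts follow, using the reflection $x\mapsto1-x$ for $U$.

- At fixed $\beta$ and $r$, the endpoints $L,U$ are $\ell^1$-continuous in $P$. So inequalities for twins pass to their limits.
- $W$ is jointly upper semicontinuous in $(P,\beta,r)$. So a bound on the hull bounder's width, relative to $W$ at the sample, also bounds its width ratio.

### 5.2 A Bounder with Rational Registers

We use nodes of the kind introduced by Newman [13] and Ganelius [14]. For $n\ge2$ and a scale $\xi>0$, let
$$\varepsilon=e^{-\pi\sqrt n},\qquad x_j=\xi\varepsilon e^{\pi\sqrt j}\quad(1\le j\le n),\qquad B(x)=\prod_{j=1}^n\frac{x-x_j}{x+x_j}.$$

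**Lemma 6.** *For every $j$, and for $0\le x\le\xi/n$,*
$$\prod_{l\ne j}\frac{x_j+x_l}{|x_j-x_l|}\lesssim\frac{x_j}{\xi\varepsilon},\qquad x|B(x)|\le n^{O(1)}\xi\varepsilon .$$

The proof is in the appendix. Both estimates survive a small enough downward perturbation, so we take the nodes to be rationals that are not powers of two.

Set $\xi=n$. Let $\Pi$ consist of the nodes and the powers of two in $[\varepsilon/2,4]$. We use the hull bounder with the $2n+O(\sqrt n)$ functions
$$x,\quad x^2,\quad x^3,\quad \frac1{x+p},\quad\frac1{1-x+p}\qquad(p\in\Pi).\tag{6}$$

**Lemma 7.** *If $P$ and $P'$ agree on (6), then $|L(P)-L(P')|\lesssim n^{O(1)}\varepsilon\min(r,1)$. The same holds for $U$.*

*Proof.* By symmetry it suffices to bound $L(P)-L(P')$. Apply Lemma 5 with $\tau=\varepsilon$. Its first alternative is enough, since $L(P')\ge0$. In the second, we must bound $s|\nu\psi(z)|$, where $\nu=P-P'$. The measure $\nu$ annihilates every rational function of growth $O(x^3)$ whose poles are simple and lie in $-\Pi$.

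*Step 1: a weight determined by the state.* If $t\le1$, choose powers of two $t'\in(t/2,t]$ and $s'\in(s,2s]$, and set
$$E(x)=\frac{(x-c)^2}{(x+t')(x+s')}.$$
If $t>1$, set $E(x)=(x-c)^2/t^2$. In both cases, on $[0,1]$,
$$0\le E\le8\frac{(z-1)^2}{z(z+1)}\lesssim\min\{d(z),\,1+\phi(z)\}.$$
The last inequality holds because $d'(z)=-\psi''(z)(z-1)$ with $\psi''<0$, while $d$ and $\phi$ both have order $1/z$ near 0. Hence $P'E=PE\lesssim\min(r,1)$.

For $\operatorname{Re}\zeta\ge t$ we have $|\zeta+c|\ge\max(|\zeta|,s)$. In both cases this gives
$$|E(-\zeta)|\ge\frac{\max(|\zeta|,s)}{6|\zeta|}.$$

*Step 2: the Cauchy transform.* Let $\Phi(\zeta)=\nu[1/(x+\zeta)]$. Let $b(x)$ be either $xB(x)E(x)$ or $x^2B(x)E(x)$. Since $\nu$ annihilates $(b(x)-b(-\zeta))/(x+\zeta)$ for $\zeta\notin\Pi$,
$$\Phi(\zeta)=\frac1{b(-\zeta)}\,\nu\Big[\frac{b(x)}{x+\zeta}\Big].$$
In the right half-plane, $|B(-\zeta)|\ge1$ and $|x+\zeta|\ge|\zeta|$. Use Lemma 6, Step 1 and the better choice of $b$. For $\operatorname{Re}\zeta\ge t$, including $\zeta\in\Pi$ by continuity, we obtain
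$$|\Phi(\zeta)|\lesssim\frac{\Delta}{|\zeta|\max(|\zeta|,s)\max(|\zeta|,1)},\qquad\Delta=n^{O(1)}\varepsilon\min(r,1).$$

*Step 3: summing over the singularities of $\psi$.* Use the product
$$1-e^{-y}=ye^{-y/2}\prod_{j\ge1}\Big(1+\frac{y^2}{4\pi^2j^2}\Big)$$
with $y=Yz$, and let $\omega_j=2\pi js/Y$. Since $\nu$ annihilates affine functions,
$$\nu\psi(z)=\sum_{j\in\mathbb Z}\nu\log|x+t+i\omega_j|=-\sum_{j\in\mathbb Z}\operatorname{Re}\int_t^\infty\Phi(u+i\omega_j)\,du .$$
The term $j=0$ is $\lesssim(\Delta/s)\log(1/\varepsilon)$ in absolute value. Every other term is $\lesssim\Delta/(|\omega_j|\max(|\omega_j|,1))$. Because $s\ge\varepsilon$, these also sum to $\lesssim(\Delta/s)\log(1/\varepsilon)$. Finally, $\log(1/\varepsilon)=\pi\sqrt n$. ∎

By Lemma 7 and (4), the width ratio is $1+O(n^{O(1)}\varepsilon)$. With $k$ registers we can take $n=k/2-O(\sqrt k)$, which proves the upper bound of Theorem 2.

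### 5.3 Proof of Optimality

Suppose a bounder of size $k$ has width ratio at most $1+\eta$. Add `SUM(x)` to its state, so that it has size $k+1$ and twins have equal means. Lemma 3 then gives $U(P')-L(P)\le(1+\eta)W(P')$ for twins $P,P'$. Since $W\le1$, symmetry yields
$$|L(P)-L(P')|\le\eta\quad\text{for every }r,\tag{7}$$
and likewise for $U$.

Use the nodes with $\xi=1/8$, and put $D=\lceil5\sqrt n\rceil$. Let $Z$ consist of the measures $\nu^0+\nu^1$, where $\nu^0$ lives on the nodes, $\nu^1$ lives on their mirror images $1-x_j$, and each annihilates polynomials of degree below $D$. Then $\dim Z=2(n-D)\ge k+2$ for some $n=k/2+O(\sqrt k)$. Take $\nu$ from Lemma 4. By reflection we may assume $\|\nu^0\|\ge1$.

*Step 1: each dual function nearly vanishes on $\nu$.* Fix $\alpha\in(0,1)$. For $0<s\le1/2$, let $t=\alpha s$ and $c=s-t$, so that $z=\alpha+x/s$. As a function of $x$, $\phi(z)$ has maximum $\phi(\alpha)>1$ at $x=0$ and is at most $1/2$ at $x=1$. So for a small $\kappa$ independent of $s$, there is an $H$ on $\{0,1\}$ with $P_-\phi(z)=1$.

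Choose $r=P_-d(z)>0$. Lemma 5 and (7) give
$$\eta\ge L(P_+)-L(P_-)\ge F_{P_+}(c,t)-F_{P_-}(c,t)=\frac{\kappa s}\theta\,\nu\psi(z).$$
Exchanging signs gives $s|\nu\psi(z)|\le C_\alpha\eta$.

The function $x\mapsto\psi(\alpha+x/s)$ is analytic for $\operatorname{Re}x>0$, with derivative at most $1/\operatorname{Re}x$ in modulus. Cauchy's estimates on $|x-1|\le1/2$ show that its Taylor polynomial of degree $D-1$ has error $O(4^{-D})=O(\varepsilon^2)$ on $[7/8,1]$. This bounds the contribution of $\nu^1$. With $\eta'=\eta+\varepsilon^2$, we get
$$s\,|\nu^0\psi(\alpha+x/s)|\le C_\alpha\eta'.\tag{8}$$

*Step 2: isolating one exponential.* Let $G(\lambda)=\nu^0e^{-\lambda x}$. Put $q=\gamma^\alpha$ and $\lambda=Y/s$. Expanding the logarithm in (8) gives
$$\Big|\sum_{j\ge1}q^j\,\frac{G(j\lambda)}{j\lambda}\Big|\le C_q\eta'\qquad(\gamma<q<1,\ \lambda\ge2Y).$$
The sequences $(q^j)_{j\ge1}$ span a dense subspace of $\ell^1$. Indeed, a bounded sequence annihilating all of them defines a power series that vanishes on an interval. So some finite combination of them, depending only on $\beta$, lies within $1/2$ of $(1,0,0,\dots)$.

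The finite number $S=\sup_{\lambda\ge2Y}|G(\lambda)|/\lambda$ therefore satisfies $S\le C\eta'+S/2$. For $\lambda<2Y$, the vanishing moments give $|G(\lambda)|\le2(\lambda/8)^D/D!\lesssim\lambda\varepsilon^2$. Hence $|G(\lambda)|\lesssim\eta'\lambda$ for all $\lambda>0$.

*Step 3: recovering the masses.* Let $\Phi(\zeta)=\sum_j\nu(x_j)/(\zeta+x_j)$. For $\operatorname{Re}\zeta>0$,
$$|\Phi(\zeta)|=\Big|\int_0^\infty e^{-\zeta\lambda}G(\lambda)\,d\lambda\Big|\lesssim\frac{\eta'}{(\operatorname{Re}\zeta)^2}.$$
Consider $T(\zeta)=\zeta^2\Phi(\zeta)/B(\zeta)$. This rational function has poles only on the positive axis. It is finite at infinity because $\nu^0$ has mass zero.

On the rays $\arg\zeta=\pm(\pi/2-1/n)$, each of the $n$ factors of $1/B$ has modulus $1+O(1/n)$. So $|T|\lesssim n^2\eta'$ on these rays. By the maximum principle, the same bound holds on the negative axis. There, Lemma 6 gives
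$$|T(-x_j)|=\frac{x_j|\nu(x_j)|}2\prod_{l\ne j}\frac{|x_j-x_l|}{x_j+x_l}\gtrsim\varepsilon|\nu(x_j)|.$$
Summing over $j$ gives $\varepsilon\lesssim n^3(\eta+\varepsilon^2)$. Thus $\eta\gtrsim\varepsilon/n^3$ for large $n$, which completes the proof of Theorem 2. ∎

## 6. Interval Width near the End of a Scan

As $\beta\to1$, the floor (4) weakens, and the behavior changes.

**Theorem 3.** *For $\beta\in[0.9,1)$ and $k\ge3$, with $Y=\log\frac1{1-\beta}$ and absolute constants,*
$$Y^{1/(2k+1)}\lesssim\rho_k(\beta)\lesssim Y^{2/(k-2)}.$$
*In particular, $\Theta(\log Y)$ registers are necessary and sufficient for a bounded width ratio as $\beta\to1$.*

We first estimate the optimal width. With $h$ as in (4), define
$$\Lambda(\lambda)=\log Pe^{\lambda x}+\log Pe^{-\lambda x},\qquad w(P)=\inf_{0<\lambda\le Y}\frac{\Lambda(\lambda)+h}\lambda .$$

**Lemma 8.** *For $\beta\ge8/9$ and $0<\lambda\le Y$,*
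$$\tfrac13\min\{1,w(P)\}\le W(P)\le\frac{\Lambda(\lambda)+4h}{\lambda}.$$

*Proof.* In Lemma 5, take $s=2Y/\lambda$ and $c=-\lambda^{-1}\log Pe^{-\lambda x}$. Put $a=\gamma/\beta$ and $u=1-e^{-\lambda(x-c)/2}$. Then $\psi(z)=\log(1+au)$, where $a\le1/2$ and $au\ge-\sqrt\gamma/\beta\ge-1/2$. Hence
$$\psi(z)/a\ge u-u^2/2=\tfrac12\big(1-e^{-\lambda(x-c)}\big).$$
The right side has $P$-mean zero, so $L\ge c-2h/\lambda$. Combining this with its reflection proves the upper bound.

For the lower bound, the mixture $\bar P$ minimizes $\beta\,\mathrm{KL}(P\|\cdot)+\gamma\,\mathrm{KL}(Q\|\cdot)$. Comparing with $P$ shows that
$$\mathrm{KL}(Q\|P)\le h\ \Longrightarrow\ I(P,Q)\le r.\tag{9}$$
By the standard duality for relative entropy, the largest value of $\pm(Qx-Px)$ over such $Q$ is
$$\inf_{\lambda>0}\frac{\log Pe^{\pm\lambda(x-Px)}+h}{\lambda}.$$
Both functions $\lambda^{-1}\log Pe^{\pm\lambda(x-Px)}$ are nondecreasing. Using the smaller of the two values of $\lambda$ therefore gives $W\ge\inf_{\lambda>0}(\Lambda(\lambda)+h)/\lambda$.

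For $\lambda>Y$, this quotient is at least $\Lambda(Y)/Y\ge w(P)-h/Y$. So $w(P)\le W+h/Y$. By (4), either $W=1$ or $h/Y\le2W$. ∎

*Proof of Theorem 3, upper bound.* Let $n=\lfloor(k-1)/2\rfloor$ and $\lambda_j=Y^{j/n}$ for $0\le j<n$. Use the hull bounder with the functions $x$ and $e^{\pm\lambda_jx}$. Its state determines every $\Lambda(\lambda_j)$.

For $\lambda\in[1,Y]$, rounding down to the grid increases $(\Lambda(\lambda)+h)/\lambda$ by a factor of at most $Y^{1/n}$. For $\lambda\le1$, $\Lambda''(\lambda)$ is a sum of two tilted variances, each within a factor $e$ of the variance of $P$. So in that range $\Lambda(\lambda)$ is within a constant factor of $\lambda^2\Lambda(1)$.

Hence every $P'$ consistent with the state has $w(P')\lesssim Y^{1/n}w(P)$. Lemma 8 gives $W(P')\lesssim Y^{1/n}W(P)$, and the same holds at sampling fractions close enough to $\beta$. All the intervals $[L(P'),U(P')]$ contain the common mean, so taking their hull costs at most another factor 2.

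*Lower bound.* Let $M=\lfloor Y^{1/(2k+1)}\rfloor$. We may assume $M\ge2$. Put $x_j=M^{j-k}$ and $q_j=M^{2j}$ for $0\le j\le k$, so that $\sum_je^{-q_j}\le1/2$. Apply Lemma 4 to all measures of mass zero on $\{0,x_0,\dots,x_k\}$.

Choose $j$ to maximize $|\nu(x_j)|e^{q_j}$, and assume $\nu(x_j)>0$. The maximum is at least 1, because $\sum_l|\nu(x_l)|\ge1$. Let $\kappa$ be its reciprocal, let $H=\mathbf 1_0$, and choose $r$ so that $h=q_j$.

We have $P_+(x_j)=e^{-h}$ and $P_+(0)\ge1/2$. Applying (9) to the point masses at $x_j$ and 0 gives $W(P_+)\ge x_j$.

In contrast, $P_-(x_j)=0$ and $P_-(x_l)\le e^{-q_l}$ for all $l$. Take $\lambda=M^{j+k+1}/2\le Y$. Then $\lambda x_l\le q_l/2$ for $l>j$, so for $P_-$,
$$\Lambda(\lambda)\le\log\Big(e^{\lambda x_j/M}+\sum_{l>j}e^{-q_l/2}\Big)\le\frac{\lambda x_j}M+1 .$$
Lemma 8 gives $W(P_-)\le x_j/M+5h/\lambda=11x_j/M$. By Lemma 3 and continuity, the width ratio is at least $W(P_+)/W(P_-)\ge M/11$. ∎

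## 7. Related Work

**Optimal Confidence Intervals.** The asymptotic regime (1) follows Deep, Bassamboo and Juneja [3], who characterize the optimal width for independent samples. Ming et al. [4] show that Gaffke's interval, proved valid by Vlassis and Thomas, attains that width. Shekhar and Ramdas [2] relate the width under sampling without replacement to $I$ and give a two-parameter dual. These results supply our benchmark, and none of them restricts memory.

**Constant-Memory Methods.** Honda and Takemura [6] take the worst case over distributions that share the first $k$ moments, which is the idea behind our hull bounder. They prove convergence to the optimal rate as $k\to\infty$. Orabona and Jun [7] and Ryu and Bhatt [8] use moments to approximate portfolio-based confidence sequences. Grids of constant bets appear in Waudby-Smith and Ramdas [9], so the main content of Theorem 1 is its lower bound. Wu, Wang and Deng [15] study finite-state programs for mean estimation. We know of no published lower bound that compares every state of size $k$ with the instance-optimal interval.

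**Sketching and Approximation Theory.** Exploiting the additive structure of order-invariant automata goes back to Ganguly [10] and to Li, Nguyen and Woodruff [11]. The use of the Borsuk–Ulam theorem against continuous encodings follows DeVore, Howard and Micchelli [12]. Root-exponential rational approximation and the nodes of Lemma 6 come from [13, 14].

## 8. Conclusion and Future Work

Removing the two pathologies of [1] leaves a third, state collisions, which no order-invariant bounder of fixed size avoids. Its cost depends on how the interval is used. It is a factor $\Theta(R^{1/k})$ in samples for the threshold queries of Section 4, a root-exponentially small excess width at a fixed sampling fraction, and an unbounded factor in width as the scan ends.

The exponents in Theorem 3 differ by a factor that tends to four, and we leave the exact exponent open. It also remains to determine these trade-offs at a fixed $\delta$, and to find numerically stable ways of evaluating the hull bounder.

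## Appendix: Proof of Lemma 6

Let $f(y)=\log\coth(|y|/2)$. This function is even, decreases in $|y|$, decays exponentially, and has $\int_{\mathbb R}f=\pi^2/2$.

Write $x=\xi\varepsilon e^u$. Then $-\log|(x-x_l)/(x+x_l)|=f_u(l)$, where $f_u(l)=f(\pi\sqrt l-u)$. For $u\ge0$,
$$\int_0^\infty f_u(l)\,dl=\frac2{\pi^2}\int_0^\infty yf(y-u)\,dy=u+O(1).$$
The function $f_u$ increases up to $l^*=u^2/\pi^2$ and decreases afterwards.

For $u=\pi\sqrt j$, monotonicity gives $\sum_{l\ne j}f_u(l)\le\int_0^\infty f_u=u+O(1)$. This is the first estimate.

The second estimate is immediate for $x\le\xi\varepsilon$, since $|B(x)|\le1$. Otherwise $0<u\le\pi\sqrt n-\log n$, and monotonicity gives
$$\sum_{l=1}^nf_u(l)\ge\int_0^\infty f_u-\int_{\lfloor l^*\rfloor}^{\lfloor l^*\rfloor+1}f_u-\int_n^\infty f_u .$$
The middle integral is $O(\log n)$, because $f(y)\le\log(1+2/|y|)$ and $|\pi\sqrt l-u|\ge|l-l^*|/\sqrt n$ on that interval. The last integral is $O(1)$ by exponential decay. Hence $|B(x)|\le n^{O(1)}e^{-u}$, as required. ∎
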